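# A Short Proof of Optimal Time-Abstract Scheduling in CTMDPs and Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-bounded reachability asks how to steer a continuous-time Markov decision process (CTMDP) into a goal region before a deadline. Rabe and Schewe showed that finite CTMDPs have optimal history-dependent and optimal counting time-abstract schedulers that are deterministic and become positional after finitely many steps. We give a short proof, based on one telescoping identity that needs neither uniform rates nor deterministic decisions. The schedulers and their values can be computed exactly when the rates are rational and the time bound and initial distribution are algebraic.

The same identity gives these results for finite turn-based Markov games with history-dependent strategies, and with counting strategies if the game is uniform. For counting strategies in non-uniform games, each player's best guarantee is still attained. However, the original claim that randomisation does not help fails in this case, as a game with four locations shows.

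## 1 Introduction

In a CTMDP, a scheduler chooses an action in each location, and the action determines the distribution of the delay and of the next location. In a Markov game, these choices are divided between a maximiser and a minimiser. The objective considered here is the probability of reaching a goal region within a given time.

A time-abstract scheduler cannot read the clock. It may see the sequence of past locations and actions (class H), or only the current location and the number of steps (class C). Its decisions may be deterministic (D) or randomised (R). Since arbitrarily many steps can occur before the deadline, it is not evident that finite memory suffices for optimal control.

**Optimal schedulers.** Baier et al. [2] showed how to approximate the optimum in uniform CTMDPs, where all actions have the same exit rate. Brázdil et al. [4] computed optimal strategies for finite uniform games. Rabe and Schewe [9] treated arbitrary rates and showed that it is optimal to follow a positional *greedy* scheduler after a computable number of steps.

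Their proof is the closest earlier work. It first settles uniform CTMDPs, and then transfers the result through a larger model and auxiliary classes of visible and $n$-visible schedulers. Randomisation is removed by a limit of step-bounded problems. The extension to games imports both determinacy and the uniform case from [4]. Our comparisons, and the correction below, refer to the text of [9]; we have not checked them against the journal version [10].

**Contribution.** We write the gain of an arbitrary scheduler over the greedy one as an expected sum of local terms. Switching to the greedy scheduler after $N$ steps deletes some of these terms. For a suitable $N$, none of the deleted terms favours the player who made the choice. What remains is a finite tree.

This argument needs no separate uniform case, no auxiliary scheduler classes, and no limit of step-bounded problems. Determinacy of finite games with history-dependent strategies comes out as a consequence. We use no result of [2, 4, 9]. Beyond elementary probability and linear algebra, we need only the Lindemann–Weierstrass theorem, and only to compare values exactly.

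Section 3 proves the full result of [9] for finite CTMDPs, and Section 4 proves it for finite games, with one necessary exception. Theorem 4.3 of [9] asserts that optimal CD strategies are optimal in CR in every game. Proposition 4.5 refutes this for non-uniform games.

The ingredients are known. Greedy strategies, and the Poisson tail estimate that makes them eventually optimal, come from [4, 9]. Lexicographic selection of actions in continuous time goes back to Miller [8]. Sampling runs from a Poisson clock is Jensen's uniformisation [6], with the action frozen between steps as in [5]. The telescoping sum is a form of the performance difference identity [7], and the exact comparison of values is due to Aziz et al. [1]. Our contribution is to combine these so that one calculation covers all cases.

## 2 Continuous-Time Markov Decision Processes

A CTMDP $(L,\mathit{Act},\mathbf R,\nu,B)$ consists of finite sets $L$ of locations and $\mathit{Act}$ of actions, rates $\mathbf R:L\times \mathit{Act}\times L\to\mathbb Q_{\ge0}$, an initial distribution $\nu$, and an absorbing goal region $B\subseteq L$. The *exit rate* of $a$ in $l$ is $\mathbf R(l,a,L)=\sum_{l'}\mathbf R(l,a,l')$. The set $\mathit{Act}(l)$ of actions with positive exit rate is non-empty for every $l$. For these actions, put $\mathbf P(l,a,l')=\mathbf R(l,a,l')/\mathbf R(l,a,L)$.

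Let $\lambda$ be the largest exit rate. The CTMDP is *uniform* if all positive exit rates equal $\lambda$.

**Paths and schedulers.** A path of length $|\pi|=n$ is a sequence $\pi=l_0a_0l_1\dots a_{n-1}l_n$ with $\mathbf R(l_i,a_i,l_{i+1})>0$ for all $i<n$. Its prefix of length $i$ is $\pi_i$.

An HR scheduler $S$ assigns to each such path a distribution $S(\pi)$ on $\mathit{Act}(l_n)$. It is *counting* (CR) if this distribution depends only on $(l_n,n)$, and *positional* if it depends only on $l_n$. The classes HD and CD contain the deterministic members of HR and CR.

**Induced probability space.** A run starts in a location drawn from $\nu$. After a path $\pi$ ending in $l$, an action $a$ is drawn from $S(\pi)$. The run waits for an exponential time with rate $\mathbf R(l,a,L)$, and then steps to an independently drawn location with distribution $\mathbf P(l,a,\cdot)$.

We sample such runs with a Poisson clock of rate $\lambda$. Suppose that the clock ticks while the run is in $l$ and the action $a$ is in force.

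- With probability $\mathbf R(l,a,l')/\lambda$, the run steps to $l'$ and the scheduler chooses the next action.
- With the remaining probability $1-\mathbf R(l,a,L)/\lambda$, nothing changes. The path is not extended, and $a$ stays in force.

The wait for a step is then a geometric sum of exponential times. It is exponential with rate $\mathbf R(l,a,L)$ and independent of the successor, so the run has the required law.

After $k$ ticks, let $X_k$ be the location, $A_k$ the action in force, and $J_k\le k$ the number of steps taken. For $v:L\to\mathbb R$, define the average
$$U_av(l)=v(l)+\frac1\lambda\sum_{l'}\mathbf R(l,a,l')\bigl(v(l')-v(l)\bigr).$$
Then
$$\mathbb E_S[v(X_{k+1})\mid X_k,A_k]=U_{A_k}v(X_k).\tag{1}$$

**Time-bounded reachability probability.** Fix a time bound $t\ge0$, and let $\Pr_S$ be the probability of reaching $B$ by time $t$ under $S$. The clock ticks exactly $n$ times by then with probability $p_n=e^{-\lambda t}(\lambda t)^n/n!$. As $S$ is time-abstract, the sequence $(X_k)$ is independent of the tick times. As $B$ is absorbing, it follows that
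$$\Pr\nolimits_S=\sum_{n\ge0}p_n\,\mathbb E_S[\mathbf 1_B(X_n)].\tag{2}$$
A scheduler is *optimal* in a class if it maximises $\Pr_S$ over that class.

## 3 Optimal Time-Abstract Schedulers

We first choose a positional scheduler $g$ and a number $N$. We then show that switching to $g$ after $N$ steps never does harm, and finally turn to computation.

### 3.1 Greedy Schedulers

We keep the actions that are best for reaching $B$ in one tick, then those among them that are best for two ticks, and so on. Start with $d_0=\mathbf 1_B$ and $G_0(l)=\mathit{Act}(l)$, and put
$$d_{i+1}(l)=\max_{a\in G_i(l)}U_ad_i(l),\qquad G_{i+1}(l)=\{a\in G_i(l): U_ad_i(l)=d_{i+1}(l)\}.\tag{3}$$
The sets $G_i(l)$ are finite, non-empty and decreasing, so their intersection is non-empty. Call its elements *greedy*, and fix a greedy action $g(l)$ for every $l$.

All $d_i$ take values in $[0,1]$, so the numbers
$$\delta_i(l,a)=U_ad_i(l)-d_{i+1}(l)$$
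lie in $[-1,1]$. If $a$ is greedy in $l$, they all vanish. Otherwise $a\in G_j(l)\setminus G_{j+1}(l)$ for some $j$. In that case $\delta_j(l,a)$ is the first non-zero term, and it is negative.

Let $\mu>0$ be the least absolute value of these finitely many first non-zero terms, with $\mu=1$ if there are none. A *greed bound* is a natural number $N$ with
$$\sum_{m>n}p_m\le\mu\,p_n\qquad\text{for all }n\ge N.\tag{4}$$
For example, $N=\lceil\lambda t(1+1/\mu)\rceil$ is one. For $n\ge N$ it gives $p_{n+1}\le\frac{\mu}{1+\mu}p_n$, and summing the geometric series yields (4). Fix any greed bound $N$, and define
$$\Delta_k(l,a)=\sum_{i\ge0}p_{k+1+i}\,\delta_i(l,a).$$

**Lemma 3.1.** *We have $\Delta_k(l,g(l))=0$ for all $k$, and $\Delta_k(l,a)\le0$ for all $k\ge N$ and $a\in \mathit{Act}(l)$.*

**Proof.** For greedy actions, every term is zero. Otherwise, let $\delta_j(l,a)\le-\mu$ be the first non-zero term, and put $n=k+1+j$. For $k\ge N$, (4) gives $\Delta_k(l,a)\le-\mu p_n+\sum_{m>n}p_m\le0$. ∎

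### 3.2 Uniform and Non-uniform CTMDPs

For a scheduler $S$, let $\overline S$ agree with $S$ on paths of length less than $N$, and with $g$ on all other paths. This operation preserves each of the classes CD, CR, HD and HR. We call $S$ *settled* if $S=\overline S$. Settled schedulers need only finite memory.

**Lemma 3.2.** *Every HR scheduler $S$ satisfies*
$$\Pr\nolimits_S-\Pr\nolimits_{\overline S}=\sum_{k\ge N}\mathbb E_S\bigl[\Delta_k(X_k,A_k)\,\mathbf 1_{\{J_k\ge N\}}\bigr].\tag{5}$$

**Proof.** Telescoping and (1) give, for every $n$,
$$\mathbb E_S[d_0(X_n)-d_n(X_0)]=\sum_{k<n}\mathbb E_S[d_{n-k-1}(X_{k+1})-d_{n-k}(X_k)]=\sum_{k<n}\mathbb E_S[\delta_{n-k-1}(X_k,A_k)].$$
Multiply by $p_n$ and sum over $n$. The double sum converges absolutely, because $\sum_n np_n=\lambda t$. By (2), we obtain
$$\Pr\nolimits_S=c+\sum_{k\ge0}\mathbb E_S[\Delta_k(X_k,A_k)],$$
where $c=\sum_np_n\sum_l\nu(l)d_n(l)$ does not depend on $S$.

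Now subtract the same formula for $\overline S$. On the event $J_k<N$, all decisions so far were made on paths where $S$ and $\overline S$ agree, so these contributions cancel. On the event $J_k\ge N$, the scheduler $\overline S$ has $A_k=g(X_k)$ and contributes zero. Finally, $J_k\ge N$ is possible only for $k\ge N$. ∎

The two lemmas show that $\Pr_S\le\Pr_{\overline S}$, so it remains to optimise the first $N$ steps.

For a path $\pi=l_0a_0\dots l_N$, consider the following finite continuous-time Markov chain. It passes through the positions of $\pi$, leaving position $i<N$ at rate $\mathbf R(l_i,a_i,L)$, and continues from $l_N$ according to $g$. Let $w(\pi)$ be the probability that its location at time $t$ is in $B$.

Conditioned on its first $N$ steps being $\pi$, a run under a settled scheduler is exactly this chain, because the decisions do not depend on the delays. Hence every settled $S$ satisfies
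$$\Pr\nolimits_S=\sum_{|\pi|=N}w(\pi)\,\nu(l_0)\prod_{i<N}S(\pi_i)(a_i)\,\mathbf P(l_i,a_i,l_{i+1}).\tag{6}$$

**Theorem 3.3.** *Every finite CTMDP has a settled HD scheduler that is optimal in HR, and a settled CD scheduler that is optimal in CR.*

**Proof.** Let $S$ be in HR or CR. Then $\Pr_S\le\Pr_{\overline S}$, and $\overline S$ is given by finitely many distributions. There is one for each path of length less than $N$ in the case of HR, and one for each pair $(l,n)$ with $n<N$ in the case of CR.

The prefixes of a path have different lengths, so each of these distributions contributes at most one factor to each product in (6). Thus (6) is affine in each of them. We can therefore replace them, one at a time, by deterministic decisions without decreasing (6).

So $S$ is matched or beaten by a settled HD or CD scheduler, respectively. There are finitely many of these, and a best one is optimal. ∎

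In a uniform CTMDP the two optima coincide. This is the one-player case of Theorem 4.2 below.

### 3.3 Constructing Optimal Schedulers

To make the proof effective, we must know when to stop the recursion (3), and we must be able to compare values of (6).

**Lemma 3.4.** *The greedy actions in $l$ are those in $G_{|L|}(l)$. Hence $g$ and $\mu$ are computable in $|L|$ rounds of (3).*

**Proof.** Let $U$ be the $|L|\times|L|$ matrix given by $Uv(l)=U_{g(l)}v(l)$. Then $d_i=U^id_0$, and $\delta_i(l,a)$ is the value at $U^id_0$ of the linear functional $v\mapsto U_av(l)-Uv(l)$. By the Cayley–Hamilton theorem, every power of $U$ is a linear combination of $U^0,\dots,U^{|L|-1}$. So if $\delta_i(l,a)$ vanishes for all $i<|L|$, it vanishes for all $i$. ∎

Call a real number an *exponential sum* if it is given as a finite sum $\sum_i\eta_ie^{\theta_i}$ with complex algebraic $\eta_i$ and $\theta_i$. The Lindemann–Weierstrass theorem [3, Theorem 1.4] states that the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers.

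**Corollary 3.5.** *If $t$ and the entries of $\nu$ are algebraic, we can compute the schedulers of Theorem 3.3, and their reachability probabilities as exponential sums.*

**Proof.** Lemma 3.4 provides $g$, $\mu$ and hence $N$. Each $w(\pi)$ is a sum of entries of $e^{Qt}$, where $Q$ is the rational generator of the chain that defines it. The Jordan form of $Q$ expresses $w(\pi)$ as an exponential sum. By (6), we obtain such a sum for each settled deterministic scheduler.

To compare two exponential sums, subtract them and collect equal exponents. By Lindemann–Weierstrass, the difference is zero exactly if all coefficients vanish. Otherwise, numerical approximation to increasing precision finds its sign. We can thus select the best of the finitely many candidates. ∎

### 3.4 Example

The example of [9] has locations $l_0,l_1,l_2$, goal region $\{l_2\}$, and $\lambda=6$. The rates into the goal are $2$ and $3$ for the actions $a$ and $b$ in $l_0$, and $1$ and $0$ for the actions $a$ and $b$ in $l_1$. The first round of (3) compares $\frac13$ with $\frac12$ in $l_0$, and $\frac16$ with $0$ in $l_1$. So $g(l_0)=b$, $g(l_1)=a$ and $\mu=\frac16$. It is optimal to follow $g$ after $N=\lceil42t\rceil$ steps, in agreement with [9].

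## 4 Extension to Continuous-Time Markov Games

A Markov game is a CTMDP whose locations are partitioned into those of the maximiser, $L_A$, and those of the minimiser, $L_D$. A strategy makes the decisions on the paths that end in its owner's locations. Strategies $\sigma$ of the maximiser and $\tau$ of the minimiser together form a scheduler, whose reachability probability we denote by $V(\sigma,\tau)$.

For a class $K$, the strategy $\sigma\in K$ is *optimal in $K$* if it maximises the guarantee $\inf_{\tau\in K}V(\sigma,\tau)$ over $K$. The definition for the minimiser is dual.

We make one change to Section 3.1: in (3), we take the minimum instead of the maximum when $l\in L_D$. In these locations, the first non-zero $\delta_j(l,a)$ is now at least $\mu$. The proof of Lemma 3.1 therefore gives $\Delta_k(l,g(l))=0$ for all $k$ and, for $k\ge N$,
$$\Delta_k(l,a)\le0\quad\text{if }l\in L_A,\qquad\qquad\Delta_k(l,a)\ge0\quad\text{if }l\in L_D.\tag{7}$$
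The proofs of (5), (6) and Lemma 3.4 do not use the direction of optimisation, so they apply unchanged. We define $\overline\sigma$, $\overline\tau$ and settled strategies as for schedulers.

**Lemma 4.1.** *All HR strategies $\sigma,\tau$ satisfy $V(\sigma,\overline\tau)\le V(\overline\sigma,\overline\tau)\le V(\overline\sigma,\tau)$.*

**Proof.** Apply (5) to $S=(\sigma,\overline\tau)$, for which $\overline S=(\overline\sigma,\overline\tau)$. On the event $J_k\ge N$, the term $\Delta_k(X_k,A_k)$ is zero if $X_k\in L_D$, because the minimiser follows $g$. It is at most zero if $X_k\in L_A$, by (7). This proves the first inequality, and the second is symmetric. ∎

**Theorem 4.2.** *Every finite Markov game has settled HD strategies $\sigma^*,\tau^*$ and a value $v^*$ such that*
$$V(\sigma,\tau^*)\le v^*\le V(\sigma^*,\tau)\qquad\text{for all HR strategies }\sigma,\tau.$$
*In particular, both strategies are optimal in HD and HR. If the game is uniform, they can be chosen in CD, and are then optimal in all four classes.*

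**Proof.** Extend $w$ to shorter paths by backward induction. If $|\pi|<N$ and $\pi$ ends in $l$, let $w(\pi)$ be the maximum (for $l\in L_A$) or minimum (for $l\in L_D$) over $a\in \mathit{Act}(l)$ of
$$\sum_{l'}\mathbf P(l,a,l')\,w(\pi\,a\,l').$$
Let $\sigma^*$ and $\tau^*$ choose an action that attains $w(\pi)$ on these paths, and follow $g$ afterwards. Put $v^*=\sum_l\nu(l)w(l)$.

Under $(\overline\sigma,\tau^*)$, the expected $w$-value of the first $n$ steps does not increase as $n$ goes from $0$ to $N$. It starts at $v^*$, and it ends at $V(\overline\sigma,\tau^*)$ by (6). With Lemma 4.1, we get $V(\sigma,\tau^*)\le V(\overline\sigma,\tau^*)\le v^*$. The other inequality is symmetric.

Now let the game be uniform, so that all delays have rate $\lambda$. If a path first enters $B$ at step $n$, then it and all its extensions have $w$-value $\sum_{m\ge n}p_m$. Thus every action is optimal in $B$. For a path that ends outside $B$, the $w$-value depends only on its length and last location. This holds at length $N$ by the definition of $w$, and at smaller lengths by the recursion. The optimal actions can therefore be chosen as a function of length and last location. ∎

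In a non-uniform game, a counting strategy may miss information about the opponent's earlier delays. Optimal strategies still exist in each counting class.

**Theorem 4.3.** *In every finite Markov game, and for each $K\in\{\mathrm{CD},\mathrm{CR}\}$, both players have settled strategies that are optimal in $K$.*

**Proof.** Let $\sigma\in K$, and let $\tau$ range over $K$. Since $\overline\tau\in K$, Lemma 4.1 gives
$$\inf_\tau V(\sigma,\tau)\le\inf_\tau V(\sigma,\overline\tau)\le\inf_\tau V(\overline\sigma,\overline\tau)=\inf_\tau V(\overline\sigma,\tau).$$
So the maximiser's best guarantee is the sup-inf of the polynomial (6) over settled strategies. These form a finite set for CD and a finite product of simplices for CR, so the supremum is attained. The minimiser's case is symmetric. ∎

**Corollary 4.4.** *If $t$ and the entries of $\nu$ are algebraic, we can compute the strategies of Theorem 4.2 and the CD strategies of Theorem 4.3, together with their guarantees as exponential sums.*

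**Proof.** Both constructions use finitely many comparisons between linear combinations of the numbers $w(\pi)$, $|\pi|=N$, with algebraic coefficients. These are carried out as in Corollary 3.5. ∎

Theorem 4.3 of [9] further asserts that optimal CD strategies are optimal in CR. We have proved this for CTMDPs and for uniform games. It does not hold in general.

**Proposition 4.5.** *There is a non-uniform game with four locations in which CD strategies have no equilibrium, and no CD strategy of either player is optimal in CR.*

**Proof.** The game starts in the minimiser's location $l_0$. The maximiser owns $l_1$. The goal $l_2$ and a sink $\bot$ have only a self-loop. In $l_i$, for $i\in\{0,1\}$, there are two actions:

- $a$ leads to $l_{i+1}$ at rate $3$;
- $b$ leads to $l_{i+1}$ at rate $4$ and to $\bot$ at rate $2$.

Let $t=\frac13$. Convolving the two exponential delays gives the following reachability probabilities for the choices in $l_0$ and $l_1$:
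$$\begin{aligned}
(a,a):&\quad 1-2e^{-1}&&=0.26424\ldots\\
(a,b)\text{ and }(b,a):&\quad \tfrac23(1-e^{-1})^2&&=0.26638\ldots\\
(b,b):&\quad \tfrac49(1-3e^{-2})&&=0.26399\ldots
\end{aligned}$$

The location $l_1$ is only ever reached after exactly one step. A counting maximiser therefore chooses independently of the minimiser, and the players face a version of matching pennies.

With CD strategies, the maximiser can guarantee only $0.26424\ldots$, and the minimiser only $0.26638\ldots$, so there is no equilibrium. A fair coin, used by either player, keeps the probability strictly between $0.265$ and $0.266$ whatever the opponent does. For both players, this is strictly better than every CD strategy. ∎
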